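# Sharp accuracy limits for similarity-based risk prediction in a Gaussian polygenic model

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models predict the phenotype of a subject from those of other subjects, weighted by pairwise genetic similarity. We ask how close such a predictor can come to best linear unbiased prediction (BLUP) when the similarity may be chosen freely. Call a predictor of order $q$ if it is a sum of arbitrary terms that each use at most $q$ training subjects. We find the asymptotically exact optimal risk for every $q$. The assumptions are independent subjects, Gaussian effects and errors, no dominant direction of genetic variance, and a sixth-moment condition on genotypes. Subject to these, linkage disequilibrium and the number of variants are unrestricted. The optimal risk is the $q$th iterate of a scalar map, whose first iterate extends the formula of Daetwyler et al and whose fixed point is the risk of BLUP with known variance components. We then consider simultaneous autoregressions with dense, norm-bounded weights that predict one subject at a time. When the genetic eigenvalues are $O(1/n)$, they cannot beat the second iterate, even if a sparse set of autoregressive coefficients is chosen with hindsight. When the nonzero eigenvalues are equal, a rescaled autoregression agrees asymptotically with the best predictor of order two.

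**Keywords:** best linear unbiased prediction; genetic similarity; Hoeffding decomposition; risk prediction; spatial autoregressive model

## 1 | INTRODUCTION

A sequencing study records more single-nucleotide variants (SNVs) than it can assess individually. A common response is to summarize each SNV set by the similarities it induces between subjects, as kernel and random field tests do.¹˒² Wen et al carried this idea over to prediction.³ Their method, SARAL, fits a simultaneous autoregressive (SAR) model with one similarity matrix per set and selects sets by the adaptive lasso. It matched or exceeded genomic BLUP (gBLUP)⁴ in their experiments. That comparison mixes the gain from discarding noise sets with the effect of replacing BLUP by an autoregression. Since BLUP can also weight sets separately,⁵ the second effect is the one that distinguishes the two approaches.

Two formulas are widely used to anticipate prediction accuracy. With $n$ subjects, $M$ independent variants and heritability $h^2$, they give the squared correlation $r$ between prediction and phenotype as

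$$r=\frac{h^2}{1+M/(nh^2)}\qquad\text{or}\qquad r=\frac{h^2}{1+M(1-r)/(nh^2)}. \tag{1}$$

The first describes scores built from marginal effects,⁶ and the second describes joint fitting.⁷ Random matrix theory has justified such formulas for particular estimators and extended them to linkage disequilibrium (LD).⁸⁻¹⁰ It does not say what the best possible similarity would achieve. Every nonsingular Gaussian model has a SAR representation,¹¹ but its weights generally depend on the whole sample and are not pairwise similarities.

In this paper, we optimize over all predictors that combine at most $q$ training subjects in any one term. In the polygenic model of Section 2, the formulas in (1) are the first iterate and the fixed point of one recursion. We prove that its $q$th iterate is asymptotically the best accuracy at order $q$. A dense SAR model that predicts one subject at a time is essentially of order two. This leads to a ceiling on its accuracy that survives sparse set selection.

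The recursion is already known as the performance of specific algorithms. In the case without LD, it arises for reduced-rank linear filters¹² and for approximate message passing.¹³ Celentano et al proved that message passing is optimal among first-order methods for independent Gaussian designs.¹⁴ They allow non-Gaussian effects, but their methods access the design only through matrix-vector products, which excludes general similarities. Low-degree polynomial estimators were studied by Schramm and Wein,¹⁵ and Montanari and Wein matched them to the message passing fixed point in rank-one matrix estimation.¹⁶ Our notion of order has been used in testing, as samplewise or coordinate degree.¹⁷˒¹⁸ Our predictor resembles higher-order influence function estimators¹⁹ and cavity iterations.²⁰ To our knowledge, the new part is the matching lower bound at each order, over arbitrary functions, with LD and non-Gaussian genotypes.

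Section 2 states the main theorem, Section 3 evaluates it numerically, and Section 4 applies it to SAR models. Proofs are in the appendices.

## 2 | METHODS

### 2.1 | The polygenic model and the autoregressive predictor

Let $G_0,G_1,\dots,G_n$ be independent genotypes from one population. Subject 0 is to be predicted. Let $z_i$ be the centered and whitened genotype, so that $Ez_i=0$ and $Ez_iz_i^T=I$. With the mean and covariate effects taken as known and removed, the outcomes are

$$Y_i=f_i+\varepsilon_i,\qquad f_i=z_i^T\beta,\qquad \beta\sim N(0,\Lambda),\qquad \varepsilon_i\sim N(0,\sigma^2). \tag{2}$$

Genotypes, effects and errors are mutually independent. We write $h^2=\operatorname{tr}\Lambda\in(0,1)$ and scale the outcome so that $\sigma^2=1-h^2$.

If the genotype covariance is $\Xi$ and the variant effects are independent with variances $\tau_l$, then $\Lambda=\Xi^{1/2}\operatorname{diag}(\tau)\Xi^{1/2}$. Model (2) thus includes LD, separate variance components for SNV sets, and noise sets. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$.

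We assume that, for some $\kappa\ge1$, all square matrices $T$ and all unit vectors $u$,

$$E\big[(z^TTz-\operatorname{tr}T)^2\{1+(u^Tz)^2\}\big]\le\kappa^2\|T\|_F^2. \tag{3}$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the Euclidean or operator norm. Our error terms are governed by

$$\eta=\kappa\,(\lambda_1+1/n)^{1/2}.$$

Suppose, for example, that $z$ splits into independent blocks $z^{(b)}$ in some orthonormal basis, and put $\mu_6=\max_bE\|z^{(b)}\|^6$. Burkholder's inequality bounds the $L^3$ norm of $z^TTz-\operatorname{tr}T$ by $C\mu_6^{1/3}\|T\|_F$, and the $L^6$ norm of $u^Tz$ by $C\mu_6^{1/6}$. Hölder's inequality then gives (3) with $\kappa^2=O(\mu_6)$. This covers independent LD blocks, and any LD matrix generated linearly from independent factors. For independent variants with minor allele frequencies at least $\varphi$, it gives $\kappa=O(1/\varphi)$.

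A SAR model uses a similarity function $w$. Put $W_{ij}=w(G_i,G_j)$ for $i\ne j$ and $W_{ii}=0$. The working precision matrix is proportional to $Q=(I-W)^T(I-W)$, so the prediction for one new subject is

$$\hat Y_0=\frac{\sum_j(W_{0j}+W_{j0})Y_j-\sum_{i\ne j}W_{i0}W_{ij}Y_j}{1+\sum_iW_{i0}^2}, \tag{4}$$

with sums over training subjects. Each term of the numerator uses at most two of them.

### 2.2 | Predictors of order q

#### 2.2.1 | The recursion and an explicit predictor

A predictor has *order $q$* if

$$\hat f_0=\sum_{A\subseteq\{1,\dots,n\},\ |A|\le q}\phi_A\big(G_0,(G_i,Y_i)_{i\in A}\big)$$

for square-integrable functions $\phi_A$. These may be nonlinear in all arguments, and may depend on $n$, $\Lambda$ and the genotype distribution. Let $\mathcal E_q$ be the infimum of $E(\hat f_0-f_0)^2$ over this class. The class is a linear space containing the constants, so its best squared correlation with $Y_0$ is $h^2-\mathcal E_q$. Order $n$ is unrestricted, and $\mathcal E_n$ is the risk of the *oracle BLUP*, which knows $\Lambda$.

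Define

$$F(t)=\sum_l\frac{t\lambda_l}{t+n\lambda_l},\qquad m_0=h^2,\qquad t_q=\sigma^2+m_q,\qquad m_{q+1}=F(t_q). \tag{5}$$

The sequence $m_q$ decreases to a limit $m_\infty$. Write $r_q=h^2-m_q$.

Put $\Delta_i=z_iz_i^T-I$, $D_0=0$ and $D_j=n\Lambda(t_{j-1}I+n\Lambda)^{-1}$. For a set $J$ of training subjects, let $\hat\beta_0^J=0$ and

$$\hat\beta_j^J=\frac{D_j}{|J|}\sum_{i\in J}\Big(z_iY_i-\Delta_i\hat\beta_{j-1}^{J\setminus\{i\}}\Big). \tag{6}$$

Write $\hat\beta_q$ when $J=\{1,\dots,n\}$. By induction, $z_0^T\hat\beta_q$ has order $q$.

#### 2.2.2 | Asymptotic properties

**Theorem 1.** *Assume (2) and (3).*

a. *Optimal risk. For each $q\ge1$ there is a constant $C$, depending only on $q$ and $h^2$, such that, whenever $n\ge2q$ and $\eta\le1$,*
$$(1-C\eta)\,m_q\le\mathcal E_q\le E(z_0^T\hat\beta_q-f_0)^2\le(1+C\eta)\,m_q.$$

b. *Uniformity. If $\eta\to0$ with $h^2$ fixed, then $\max_{1\le q\le n}|\mathcal E_q/m_q-1|\to0$ and $\mathcal E_n/m_\infty\to1$.*

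c. *Distance from BLUP. Let $\rho=(1-\sigma)/(1+\sigma)$ and $\rho_0=n\operatorname{tr}(\Lambda^2)/(1+n\lambda_1)^2$. Then*
$$\rho_0^{\,q+1}\le r_\infty-r_q\le\rho^{\,q}\,r_\infty.$$

The proof is in Appendix A. By part (a), no choice of kernel and no transformation of the outcomes improves asymptotically on (6) at the same order. The constant involves neither the number of variants nor a condition number. The BLUP limit in part (b) is known under other assumptions,⁸˒¹⁰ and we derive it to obtain uniformity in $q$.

Part (c) shows that every fixed order falls short of BLUP when $\rho_0$ stays positive. It also bounds the shortfall through heritability alone. At $h^2=0.5$, we have $r_2\ge0.97\,r_\infty$ for every spectrum and sample size.

Normality is used only to reduce to predictors that are linear in the outcomes. Among those, Theorem 1 holds for any centered effects and errors with the stated covariances, including sparse effects.

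## 3 | NUMERICAL COMPARISONS

Suppose that $\Lambda$ has $M$ nonzero eigenvalues, all equal. Then (5) becomes

$$r_0=0,\qquad r_{q+1}=\frac{h^2}{1+M(1-r_q)/(nh^2)}. \tag{7}$$

Hence $r_1$ and $r_\infty$ are the two formulas in (1). Table 1 evaluates this recursion and involves no simulation.

**TABLE 1.** Best limiting squared correlation at each order

| $h^2$ | $M/n$ | $r_1$ | $r_2$ | $r_3$ | $r_\infty$ | $e_2$ |
|---|---|---|---|---|---|---|
| 0.50 | 1 | 0.167 | 0.188 | 0.190 | 0.191 | 0.975 |
| 0.80 | 1 | 0.356 | 0.443 | 0.472 | 0.488 | 0.864 |
| 0.80 | 0.25 | 0.610 | 0.713 | 0.734 | 0.740 | 0.735 |
| 0.95 | 1 | 0.463 | 0.607 | 0.672 | 0.756 | 0.732 |

### 3.1 | The impact of heritability

Let $e_q=t_q/t_{q-1}=(1-r_q)/(1-r_{q-1})$. For any spectrum, $m_q$ is the fixed point of (5) when $n$ is replaced by $ne_q$. Thus $e_q$ is the efficiency of order $q$ relative to BLUP, measured in sample size. In particular, order one wastes a fraction $r_1$ of the sample.

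The loss can be large at high heritability. If $M=n$ and $h^2\uparrow1$, then $m_q\to1/(q+1)$, whereas $m_\infty\to0$.

### 3.2 | The impact of noncausal SNV sets

Suppose that there are $L$ independent, identically distributed variants, of which $M$ are causal with equal effect variances. By symmetry, gBLUP with the correct heritability has the risk it would have if all $L$ were causal. Its limiting accuracy is therefore the fixed point of (7) with $L$ in place of $M$.

It follows that the best order-$q$ predictor, given the causal variants, has a higher limiting accuracy than gBLUP exactly when $M/L<e_q$. In the first row of Table 1, order two wins once more than 2.5% of the variants are noise. This agrees with the direction of the findings of Wen et al³: the gain from selection can easily outweigh the cost of a low order.

## 4 | APPLICATION TO AUTOREGRESSION WITH SET SELECTION

Theorem 1 does not apply directly to a fitted SAR model, because the denominator in (4) and the fitted coefficients depend on all subjects. We now account for both.

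Let $s_1,\dots,s_K$ be similarity functions, scaled so that $E|s_k(G_1,G_2)|\le1$. They may depend on $n$ and on the population parameters, and need not be symmetric. Put $w_\gamma=\sum_k\gamma_ks_k$, and let $W_\gamma$ be its matrix on all $n+1$ subjects. Let $\hat Y_i(\gamma)$ be prediction (4) for subject $i$ from the other $n$. Allowing a rescaling $c$, define

$$\operatorname{Err}(\gamma,c)=\frac1{n+1}\sum_{i=0}^n\{f_i-c\,\hat Y_i(\gamma)\}^2.$$

**Theorem 2.** *Assume (2) and (3), with $h^2$ fixed and $\eta\to0$.*

a. *Ceiling. Suppose that $\lambda_1=O(1/n)$. Let $\Gamma_n\subseteq[-1,1]^K$ be a nonrandom set of vectors with at most $s$ nonzero entries, where $s\log(Kn)=o(n)$. Suppose that*
$$\sup_{\gamma\in\Gamma_n}E\|W_\gamma\|^{16}=O(1),\qquad \sup_{\gamma\in\Gamma_n}n\,E\,w_\gamma(G_1,G_2)^4\to0. \tag{8}$$
*Fix $C_0,\epsilon>0$. With probability tending to one, $\operatorname{Err}(\gamma,c)\ge m_2-\epsilon$ simultaneously for all $|c|\le C_0$ and all $\gamma\in\Gamma_n$ with $\|W_\gamma\|\le C_0$.*

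b. *Attainment. Suppose that $\Lambda=(h^2/M)P$ for an orthogonal projection $P$ of rank $M$, and write $D_j=d_jP$. Take*
$$w(G_i,G_j)=\gamma\,z_i^TPz_j,\qquad \gamma=\frac{2d_1}{(n-1)(1+d_1)}.$$
*Then $c_n\hat Y_0=\{1+o_p(1)\}\,z_0^T\hat\beta_2$ for a nonrandom $c_n>0$.*

The proof is in Appendix B. The second condition in (8) says that the weights are dense, with no dominant neighbor. Both conditions hold for the similarity in part (b) when $M=O(n)$ and the coordinates of $z$ are independent and uniformly sub-Gaussian.

Because part (a) is simultaneous, it covers the adaptive lasso and any other rule that chooses $\gamma$ in the stated range, even one that sees the true genetic values. The number of candidate sets may far exceed $n$. If $n\operatorname{tr}(\Lambda^2)$ is also bounded away from zero, Theorem 1 shows that all these fits remain a fixed amount worse than the oracle BLUP. In the setting of part (b), the linear similarity on the causal variants reproduces the optimal order-two predictor up to scale, and scale does not affect a Pearson correlation.

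## 5 | DISCUSSION

In the polygenic model, the best attainable accuracy is determined by how many training subjects a predictor combines in one term. A similarity-weighted sum of outcomes can realize one step of (5), a dense SAR model at most two, and BLUP reaches the limit. A better similarity can close the distance to the relevant iterate but cannot pass it.

Theorem 2 treats subjects one at a time. It does not cover joint prediction of a large test sample, which Wen et al also allow. That procedure has a separate difficulty, since SAR models are not consistent under marginalization.

For an example, take a single score $z_i=\pm1$, a fixed $\beta\ne0$ and $w=\gamma z_iz_j$, and put $\theta=\gamma/(1+\gamma)$. The model variance along $(z_1,\dots,z_n)$ is $(1-n\theta)^{-2}$ times that in the other directions. The observed ratio diverges, so unpenalized maximum likelihood gives $n\hat\theta\to1$. After $\nu n$ test subjects are added, the model ratio tends to $\nu^{-2}$. The prediction for test subject $i$ then tends to

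$$\frac{1-\nu}{1-\nu+\nu^2}\,f_i,$$

which vanishes at $\nu=1$ and has the wrong sign for $\nu>1$.

Other restrictions remain. The condition $\eta\to0$ excludes major genes and very rare variants. Predictor (6) uses the population LD and the variance components, and we do not analyze their estimation. Row-normalized weights are not pairwise and fall outside Theorem 2. We also do not determine the optimal nonlinear risk for non-Gaussian effects or binary outcomes.

## APPENDIX A | PROOF OF THEOREM 1

### A.1 | The recursion and part (c)

The map $t\mapsto\sigma^2+F(t)$ is increasing and concave, positive at 0, and less than 1 at $t_0=1$. It therefore has a unique positive fixed point $t_\infty$, we have $t_q\downarrow t_\infty$, and $t\ge\sigma^2+F(t)$ for $t\ge t_\infty$.

Put $p_l=t/(t+n\lambda_l)$. Then $F=\sum_l\lambda_lp_l$ and $tF'=\sum_l\lambda_lp_l(1-p_l)$. Jensen's inequality gives $tF'\le F(h^2-F)/h^2$. For $t\ge t_\infty$, with $y=\sigma^2+F(t)$, it follows that

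$$F'(t)\le\frac{(y-\sigma^2)(1-y)}{h^2y}\le\frac{(1-\sigma)^2}{h^2}=\rho.$$

Hence $r_\infty-r_q=t_q-t_\infty\le\rho^q(1-t_\infty)=\rho^qr_\infty$.

For $t\le1$ we have $F'(t)=\sum_ln\lambda_l^2/(t+n\lambda_l)^2\ge\rho_0$. Also $t_0-t_1=\sum_ln\lambda_l^2/(1+n\lambda_l)\ge\rho_0$. Thus $t_q-t_{q+1}\ge\rho_0^{q+1}$, which proves (c).

For later use, define

$$R_j=(I-D_j)\Lambda,\qquad B_j=(I-D_j)^2\Lambda+\sigma^2D_j^2/n,\qquad g_j=\operatorname{tr}(D_j^2)/n.$$

Then $\operatorname{tr}R_j=m_j$ and $B_0=R_0=\Lambda$. For $j\ge1$, direct calculation gives

$$R_j=t_{j-1}D_j/n=B_j+m_{j-1}D_j^2/n,\qquad g_j=F'(t_{j-1})\le\rho. \tag{A1}$$

### A.2 | Reduction to linear predictors

Condition on $G_0$ and write $v=z_0$. We bound the risk of estimating $v^T\beta$ in terms of $v^TR_qv$, uniformly in $v$. Averaging will then use $Ez_0^TR_qz_0=m_q$. Let $Z$ have rows $z_1^T,\dots,z_n^T$.

Given the genotypes, project each $\phi_A$ in $L^2$ onto the linear functions of the Gaussian vector $(\beta,\varepsilon)$. The target is such a function, so the risk does not increase. A linear function that is uncorrelated with $Y_A$ is independent of $\phi_A$. The projection is therefore

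$$Y_A^T\operatorname{Cov}(Y_A\mid G_A)^{-1}E(\phi_AY_A\mid G_A).$$

Its coefficients depend only on $G_A$. They are square integrable because the covariance is at least $\sigma^2I$.

It thus suffices to consider $\sum_i\alpha_iY_i$, where each $\alpha_i$ is a sum of square-integrable functions of $G_i$ and at most $q-1$ other genotypes. Call this space of weights $\mathcal W_q$. The risk is

$$\mathcal R(\alpha)=E\|\Lambda^{1/2}(v-Z^T\alpha)\|^2+\sigma^2E\|\alpha\|^2. \tag{A2}$$

### A.3 | Expansion over paths

From now on $n\ge2q$ and $\eta\le1$. Constants in $O(\cdot)$ depend only on $q$ and $h^2$. Note that $1/n\le\eta$. By (6),

$$\beta-\hat\beta_j^J=(I-D_j)\beta-\frac{D_j}{|J|}\sum_{i\in J}\Big\{z_i\varepsilon_i+\Delta_i\big(\beta-\hat\beta_{j-1}^{J\setminus\{i\}}\big)\Big\}. \tag{A3}$$

Put $C_k=D_{q-k}/\sqrt n$ and $x=C_0v$. By (A1), $\|x\|^2\le v^TR_qv/\sigma^2$. For a sequence $\mathbf i=(i_1,\dots,i_k)$ of distinct subjects with $1\le k\le q$, define

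$$b_{\mathbf i}=\Delta_{i_k}C_{k-1}\Delta_{i_{k-1}}\cdots C_1\Delta_{i_1}x.$$

Set $a_\emptyset=v$. For $|A|=k\ge1$, set

$$a_A=\frac{(-1)^kn^{k/2}}{n(n-1)\cdots(n-k+1)}\sum_{\mathbf i\text{ an ordering of }A}b_{\mathbf i}.$$

For $|A|=k<q$ and $i\notin A$, put $\omega_{i,A}=z_i^TD_{q-k}a_A/(n-k)$. Iterate (A3) and compare the coefficients of $\varepsilon_i$ and $\beta$. The weights $\hat\alpha$ of $v^T\hat\beta_q$ then satisfy

$$\hat\alpha_i=\sum_{|A|<q,\ i\notin A}\omega_{i,A},\qquad v-Z^T\hat\alpha=\sum_{|A|\le q}(I-D_{q-|A|})a_A. \tag{A4}$$

The vector $a_A$ depends only on $G_A$, and it integrates to zero over any one of those genotypes. Terms indexed by different sets $A$ are therefore orthogonal, as in Hoeffding's decomposition.²¹

Let $\delta=\lambda_1+1/n$. Call a nonrandom positive semidefinite matrix $B$ *admissible* if $\operatorname{tr}B\le1$ and $\|B\|\le\delta$. Then $\kappa\|B\|_F\le\eta$. The matrices $R_j$, $B_j$ and $C_k^2$ are admissible. Put $\pi_1=1$ and $\pi_k=g_{q-1}\cdots g_{q-k+1}$, so that $\pi_k\le\rho^{k-1}$.

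**Lemma 1.** *Let $B$ be admissible. Then*

$$\sum_{|A|=k}E\,a_A^TBa_A=\|x\|^2\{\pi_k\operatorname{tr}B+O(\eta)\},\qquad 1\le k\le q, \tag{A5}$$

$$\sum_{|A|=k}\sum_{i\notin A}E\,\omega_{i,A}^2=\|x\|^2\{\pi_{k+1}+O(\eta)\},\qquad 0\le k<q, \tag{A6}$$

$$\sum_{|A|=k}\sum_{i\notin A}E\big(z_i^TBa_{A\cup\{i\}}+\omega_{i,A}\operatorname{tr}B\big)^2=O(\eta^2)\|x\|^2,\qquad 0\le k<q. \tag{A7}$$

*Proof.* For fixed $T$ and $u$,

$$z^TT\Delta u-(\operatorname{tr}T)z^Tu=(z^TTz-\operatorname{tr}T)z^Tu-z^TTu.$$

By (3), therefore,

$$\|z^TT\Delta u-(\operatorname{tr}T)z^Tu\|_{L^2}\le2\kappa\|T\|_F\|u\|. \tag{A8}$$

Since $u^TE(\Delta B\Delta)u=E\{(z^Tu)z^TB\Delta u\}$, this gives

$$\|E(\Delta B\Delta)-(\operatorname{tr}B)I\|\le2\eta,\qquad 0\preceq E(\Delta B\Delta)\preceq3I. \tag{A9}$$

We establish four facts about a path of length $k$.

*(i) Its square.* Integrate over $i_k,i_{k-1},\dots,i_1$ in turn and apply (A9). This gives $E\,b_{\mathbf i}^TBb_{\mathbf i}=\|x\|^2\{\pi_k\operatorname{tr}B+O(\eta)\}$.

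Let $x_l$ be the vector on which $\Delta_{i_l}$ acts in $b_{\mathbf i}$. It depends only on subjects $i_1,\dots,i_{l-1}$. The same calculation gives $E\|x_l\|^2=O(1)\|x\|^2$.

*(ii) Pairing with its last subject.* By (A8),

$$\|z_{i_k}^TBb_{\mathbf i}-(\operatorname{tr}B)z_{i_k}^Tx_k\|_{L^2}=O(\eta)\|x\|.$$

*(iii) Pairing with an earlier subject.* For $l<k$, write $Bb_{\mathbf i}=T\Delta_{i_l}x_l$, where

$$T=B\Delta_{i_k}U,\qquad U=C_{k-1}\Delta_{i_{k-1}}\cdots\Delta_{i_{l+1}}C_l.$$

Here $U=C_l$ if $l=k-1$. The quantities $T$, $z_{i_l}$ and $x_l$ are independent. By (A9), $E\|U\|_F^2=O(1)$. Since $B^2\preceq\delta B$, we also have $E\|T\|_F^2=O(\delta)$.

Moreover, $\operatorname{tr}T=\operatorname{tr}(\Delta_{i_k}UB)$, so (3) gives $E(\operatorname{tr}T)^2\le\kappa^2\delta^2E\|U\|_F^2$. Applying (A8) conditionally yields

$$\|z_{i_l}^TBb_{\mathbf i}\|_{L^2}=O(\eta)\|x\|.$$

*(iv) Different orderings.* If $\mathbf i\ne\mathbf j$ order the same set, then $E\,b_{\mathbf i}^TBb_{\mathbf j}=O(\eta)\|x\|^2$. To see this, suppose first that $i_k\ne j_k$. Integration over subject $i_k$ shows that $E\,x_k^TBb_{\mathbf j}=0$. Hence

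$$E\,b_{\mathbf i}^TBb_{\mathbf j}=E\{(z_{i_k}^Tx_k)(z_{i_k}^TBb_{\mathbf j})\}.$$

The claim follows from the Cauchy–Schwarz inequality and (iii), applied to $\mathbf j$. If instead $i_k=j_k$, integrate over that subject. Both paths shorten, and $B$ is replaced by $C_{k-1}E(\Delta B\Delta)C_{k-1}$, which is three times an admissible matrix. Induction completes the argument.

Facts (i) and (iv) give (A5), because $n(n-1)\cdots(n-k+1)=n^k\{1+O(1/n)\}$. Equation (A6) is immediate for $k=0$, and otherwise follows from (A5) with $B=C_k^2$.

For (A7), the orderings of $A\cup\{i\}$ that end in $i$ contribute $-\Delta_iD_{q-k}a_A/(n-k)$ to $a_{A\cup\{i\}}$. Apply (ii) to these orderings and (iii) to the others. Each expectation in (A7) is then $O(\eta^2n^{-k-1})\|x\|^2$, and there are at most $n^{k+1}$ of them. ∎

### A.4 | The upper bound

By (A2), (A4) and orthogonality,

$$\mathcal R(\hat\alpha)=\{1+O(1/n)\}\sum_{k=0}^q\sum_{|A|=k}E\,a_A^TB_{q-k}a_A.$$

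Taking traces in (A1) gives $m_j=\operatorname{tr}B_j+g_jm_{j-1}$. Hence $\sum_{k=1}^q\pi_k\operatorname{tr}B_{q-k}=m_{q-1}$. By (A5), the double sum equals $v^TB_qv+\|x\|^2\{m_{q-1}+O(\eta)\}$. Using (A1) once more,

$$\mathcal R(\hat\alpha)=\{1+O(\eta)\}\,v^TR_qv. \tag{A10}$$

### A.5 | The lower bound

Define the residual of the BLUP equations,

$$\xi=Z\Lambda(v-Z^T\hat\alpha)-\sigma^2\hat\alpha.$$

For any weights $\alpha=\hat\alpha+d$ of finite risk,

$$\mathcal R(\alpha)-\mathcal R(\hat\alpha)=-2E\,d^T\xi+E\|\Lambda^{1/2}Z^Td\|^2+\sigma^2E\|d\|^2. \tag{A11}$$

By (A4), $\xi=\xi'+\xi''$, where

$$\xi_i'=\sum_{|A|<q,\ i\notin A}\xi_{i,A},\qquad \xi_i''=\sum_{|A|=q,\ i\notin A}z_i^T\Lambda a_A.$$

Here, with $k=|A|$ and $j=q-k$,

$$\begin{aligned}\xi_{i,A}&=z_i^TR_ja_A+z_i^TR_{j-1}a_{A\cup\{i\}}-\sigma^2\omega_{i,A}\\&=\big(z_i^TR_{j-1}a_{A\cup\{i\}}+m_{j-1}\omega_{i,A}\big)-\frac kn\,t_{j-1}\omega_{i,A}.\end{aligned}$$

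The second line uses $R_j=t_{j-1}D_j/n$ and $t_{j-1}=\sigma^2+m_{j-1}$. For each $i$, the terms $\xi_{i,A}$ are orthogonal. Thus (A6) and (A7) give

$$E\|\xi'\|^2=O(\eta^2)\|x\|^2. \tag{A12}$$

Now let $\alpha\in\mathcal W_q$, so that $d\in\mathcal W_q$. If $|A|=q$ and $i\notin A$, every term of $d_i$ omits some subject of $A$. Integrating over that subject shows that $E\,d^T\xi''=0$. Completing the square in (A11) gives

$$\mathcal R(\alpha)\ge\mathcal R(\hat\alpha)-\sigma^{-2}E\|\xi'\|^2\ge\{1-O(\eta)\}\,v^TR_qv.$$

Averaging this bound and (A10) over $G_0$ proves (a).

### A.6 | Comparison with BLUP

Let $\alpha$ now be unrestricted. Put

$$a=\sum_{|A|=q}a_A,\qquad \zeta_i=\sum_{|A|=q-1,\ i\notin A}z_i^T\Lambda a_{A\cup\{i\}}.$$

Then $\xi=Z\Lambda a+\xi'-\zeta$. Completing both squares in (A11) gives

$$\mathcal R(\alpha)\ge\mathcal R(\hat\alpha)-E\,a^T\Lambda a-\sigma^{-2}E\|\xi'-\zeta\|^2.$$

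By Lemma 1 and (A12), both expectations on the right are at most $\|x\|^2\{\pi_q+O(\eta)\}$. Therefore

$$\mathcal E_n\ge\{1-2\sigma^{-4}\rho^{q-1}-O(\eta)\}\,m_q.$$

Since $F(t)/t$ decreases, we also have

$$1\le m_q/m_\infty\le t_{q-1}/t_\infty\le1+\sigma^{-2}\rho^{q-1}.$$

Fix $q_0$. Part (a) handles $q\le q_0$. For larger $q$, use $\mathcal E_n\le\mathcal E_q\le\mathcal E_{q_0}$ and $m_\infty\le m_q\le m_{q_0}$, together with the last two displays at $q_0$. Letting $\eta\to0$ and then $q_0\to\infty$ proves (b). ∎

## APPENDIX B | PROOF OF THEOREM 2

### B.1 | Part (a)

Let $N=n+1$, and let $Z$ now contain all $N$ subjects. Put $\Sigma=Z\Lambda Z^T+\sigma^2I$ and $\psi=\|\Sigma\|_F/\sqrt N$. By (3),

$$E\psi^2\le1+\eta^2+n\operatorname{tr}(\Lambda^2)=O(1).$$

Fix $\gamma\in\Gamma_n$ and $|c|\le C_0$. All bounds below are uniform in this choice. The rescaled predictions are $HY$, where $H=c\{I-\operatorname{diag}(Q)^{-1}Q\}$. Since $Q_{ii}\ge1$, we have $\|H\|\le C(1+\|W\|)^2$. Given the genotypes, the mean of $\operatorname{Err}$ is

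$$\Phi(H,Z)^2=N^{-1}\big\{\|(I-H)Z\Lambda^{1/2}\|_F^2+\sigma^2\|H\|_F^2\big\}.$$

For any matrix $H'$, the triangle and Cauchy–Schwarz inequalities give

$$|\Phi(H,Z)-\Phi(H',Z)|^2\le\frac{\operatorname{tr}\{(H-H')\Sigma(H-H')^T\}}N\le\frac{\psi\,\|H-H'\|\,\|H-H'\|_F}{\sqrt N}. \tag{B1}$$

*Step 1: the mean.* Let $H^0$ have zero diagonal and off-diagonal entries $-cQ_{ij}/E(Q_{ii}\mid G_i)$. By (4), each entry of $H^0Y$ is a predictor of order two. Its terms are square integrable by (3) and (8). Theorem 1 gives $E\Phi(H^0,Z)^2\ge m_2-o(1)$.

Let $\chi^2=N^{-1}\sum_i\{Q_{ii}^{-1}-E(Q_{ii}\mid G_i)^{-1}\}^2$. Then $\chi\le1$ and $E\chi^2\le nEw_\gamma^4\to0$. With $H'=H^0$, the right side of (B1) is at most $C\psi(1+\|W\|)^4\chi$. Its mean tends to zero by Hölder's inequality with exponents $2,4,4$. Writing $\Phi=\Phi(H,Z)$, we obtain $E\Phi^2\ge m_2-o(1)$.

Also, $\Phi^2\le C(1+\|W\|)^4\psi$ is bounded in $L^{4/3}$. Fix $t>0$. It follows that $\Pr(\Phi^2\ge m_2-t)$ is bounded away from zero for large $n$. For every sufficiently large constant $C_1\ge C_0+1$, the same is true of the probability of

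$$\Omega_1=\{\Phi^2\ge m_2-t,\ \|W\|\le C_1,\ \psi\le C_1\}.$$

*Step 2: concentration over genotypes.* Let

$$\Omega_2=\{\Phi^2\le m_2-2t,\ \|W\|\le C_1,\ \psi\le C_1\}.$$

Take samples in $\Omega_1$ and $\Omega_2$ that differ in $\ell$ subjects, and mark the second with primes. The matrix $W-W'$ has rank at most $2\ell$ and bounded norm. Hence $W-W'$, $Q-Q'$ and $H-H'$ all have Frobenius norm $O(\sqrt\ell)$. In addition,

$$\|(Z-Z')\Lambda^{1/2}\|_F^2\le2\sum_{i\text{ changed}}(\Sigma_{ii}+\Sigma'_{ii})\le4C_1\sqrt{\ell N}.$$

Together with (B1), this gives $|\Phi-\Phi'|\le C(\ell/N)^{1/4}$. Both values are bounded and their squares differ by at least $t$. Therefore $\ell\ge c_1N$ for a constant $c_1>0$.

For $N$ independent coordinates, two events at Hamming distance at least $\ell$ have probabilities whose product is at most $e^{-\ell^2/N}$. This follows from the bounded differences inequality,²² applied to the distance from one of the events. Hence $\Pr(\Omega_2)\le Ce^{-c_1^2N}$.

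*Step 3: concentration over outcomes.* Condition on genotypes with $\|W\|,\psi\le C_1$. The vector $f-HY$ is centered Gaussian, with a covariance $V$ satisfying $\|V\|_F^2=O(N)$. For $X\sim N(0,V)$, the inequality of Laurent and Massart²³ states that

$$\Pr\big(\|X\|^2\le\operatorname{tr}V-2\|V\|_F\sqrt y\big)\le e^{-y}.$$

Combining it with Step 2 gives, for some $c_2>0$,

$$\Pr\big(\operatorname{Err}\le m_2-3t,\ \|W\|\le C_1,\ \psi\le C_1\big)\le Ce^{-c_2N}. \tag{B2}$$

*Step 4: all coefficients at once.* Let $S_k$ be the zero-diagonal matrix of $s_k$. Since $E\|S_k\|\le N^2$, we have $\sum_k\|S_k\|\le KN^3$ with probability tending to one. Take a net inside $\Gamma_n$ with sup-norm mesh $1/(KN^4)$, and a net for $c$ with mesh $1/N$. Their product has size $\exp\{O(s\log(KN))\}=e^{o(N)}$, so (B2) can be summed over it.

Passing to the nearest net point changes $W$ by at most $1/N$ in operator norm. When $\|W\|\le C_0$, it changes $\sqrt{\operatorname{Err}}$ by $O(N^{-3/2})\|Y\|=o_p(1)$, uniformly. With $t=\epsilon/4$, the failure probability is thus at most $\Pr(\psi>C_1)+o(1)$. Letting $C_1\to\infty$ proves (a).

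### B.2 | Part (b)

By (6),

$$z_0^T\hat\beta_2=\frac{d_2(1+d_1)}n\sum_j(z_0^TPz_j)Y_j-\frac{d_1d_2}{n(n-1)}\sum_{i\ne j}(z_0^TPz_i)(z_i^TPz_j)Y_j.$$

The numerator of (4) contains the same two sums, with coefficients $2\gamma$ and $-\gamma^2$. For the stated $\gamma$, it is a positive nonrandom multiple of $z_0^T\hat\beta_2$.

The denominator is $1+\gamma^2\sum_i(z_i^TPz_0)^2$. Given $z_0$, this sum has mean $n\|Pz_0\|^2$ and variance at most $n\kappa^2\|Pz_0\|^4$. In turn, $\|Pz_0\|^2$ has mean $M$ and variance at most $\kappa^2M$. Both $\kappa^2/n$ and $\kappa^2/M$ tend to zero. The denominator is therefore $(1+\gamma^2nM)\{1+o_p(1)\}$, which proves (b). ∎
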